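# Spread and error in early stopped ensemble Kalman–Bucy inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian linear inverse problem, the scale of a Gaussian prior can be chosen by stopping the ensemble Kalman–Bucy filter (EnKBF) with the discrepancy principle. This paper asks how the spread of the stopped ensemble compares with the error of its mean. For polynomially ill-posed problems we compute the limiting coverage of the stopped credible ball. Away from critical cases it is 0, 1/2 or 1, with explicit phase boundaries. In the norm of the residual the answer is universal. For every forward operator, prior covariance, ensemble size and non-trivial signal, the coverage is asymptotically at most 1/2. Once the spread dominates the fluctuations of the residual, the error is √2 times the credible radius. We then apply the discrepancy principle to the ensemble members instead of their mean. This yields credible balls with asymptotically exact coverage, without inflation and without self-similarity conditions on the signal. The factor √2 persists for exact posteriors in non-linear problems, under a condition on the observed posterior.

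## 1 Introduction

Ensemble methods return an estimate together with a measure of its uncertainty, namely the mean and the spread of the ensemble. Tienstra and Reich [17] interpret the time variable of the EnKBF as the scale of a Gaussian prior, and select it with the early stopping rule of [3]. The stopped ensemble then represents an empirical Bayes posterior. Their rule looks only at the mean, yet it also fixes the spread. In this paper we determine which relation between spread and error it enforces, and how to stop so that the two agree.

### 1.1 Problem Formulation

After projection onto $D\ge2$ coordinates, we observe
$$Y=G\theta^\dagger+\delta\xi,\qquad \xi\sim\mathcal N(0,I_D),\qquad\delta=n^{-1/2}.$$
Here $G$ is a bounded linear map from a Hilbert space $H$ to $\mathbb R^D$, and $\delta$ is known. The EnKBF with $J$ members is
$$\frac{d}{dt}\Theta_t^{(j)}=\Sigma_tG^*\Big\{Y-\tfrac12G\big(\Theta_t^{(j)}+\bar\theta_t\big)\Big\},\tag{1}$$
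where $\bar\theta_t$ and $\Sigma_t$ are the empirical mean and covariance, both normalised by $1/J$. The initial ensemble is independent of $\xi$, and we condition on it. The following fact is standard.

**Proposition 1.1.** *The law $\mathcal N(\bar\theta_t,\delta^2t\Sigma_t)$ is the posterior for the prior $\mathcal N(\bar\theta_0,\delta^2t\Sigma_0)$. With $B=G\Sigma_0G^*$ and $\Gamma_t=tB(I+tB)^{-1}$,*
$$G\bar\theta_t=G\bar\theta_0+\Gamma_t(Y-G\bar\theta_0),\qquad tG\Sigma_tG^*=\Gamma_t .$$

*Proof.* By (1), $\dot\Sigma_t=-\Sigma_tG^*G\Sigma_t$ and $\dot{\bar\theta}_t=\Sigma_tG^*(Y-G\bar\theta_t)$. With $K_t=t\Sigma_0G^*(I+tB)^{-1}$, the solutions are $\bar\theta_t=\bar\theta_0+K_t(Y-G\bar\theta_0)$ and $\Sigma_t=\Sigma_0-K_tG\Sigma_0$. These are the formulas for Gaussian conditioning. ∎

**Remark 1.1.** In [17] the posterior covariance is written as $t\Sigma_t$. Without the factor $\delta^2$, the stopped credible balls do not shrink as $n\to\infty$. We use the normalisation of Proposition 1.1, which is that of [9].

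The posterior is represented by the rescaled members $\vartheta_t^{(j)}=\bar\theta_t+\delta\sqrt t\,(\Theta_t^{(j)}-\bar\theta_t)$. Fix a non-zero matrix $0\preceq W\preceq I$ and put $\|v\|_W^2=v^TWv$. The residual, the squared spread and the squared error, in units of $\delta^2$, are
$$R_t=n\|Y-G\bar\theta_t\|_W^2,\qquad S_t=\operatorname{tr}(W\Gamma_t),\qquad L_t=n\|G(\bar\theta_t-\theta^\dagger)\|_W^2 .$$
The average residual of the members is
$$\frac nJ\sum_{j=1}^J\|Y-G\vartheta_t^{(j)}\|_W^2=R_t+S_t.$$
The residual of the truth is $N=\|\xi\|_W^2$. It has mean $\operatorname{tr}W$ and standard deviation $\nu=(2\operatorname{tr}W^2)^{1/2}$. For fixed $z\in\mathbb R$, set $\kappa=\operatorname{tr}W-z\nu$ and
$$t_{\rm dp}=\inf\{t\ge0:R_t\le\kappa\},\qquad t_{\rm em}=\inf\{t\ge0:R_t+S_t\le\kappa\}.$$
The rule of [17] is $t_{\rm dp}$ with $W=I$, and its standard threshold corresponds to $z=0$.

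**Definition 1.1.** Fix $c\in(0,1)$. The credible balls at time $t$ are
$$\mathcal B_t=\{\theta:n\|G(\theta-\bar\theta_t)\|_W^2\le r_t^2\},\qquad\mathcal C_t=\{\theta:\|\theta-\bar\theta_t\|\le\varrho_t\},$$
with the smallest radii that give posterior mass at least $1-c$. If a stopping time is infinite, its ball is taken to be empty.

Our question is how error and radius compare at $t_{\rm dp}$ and at $t_{\rm em}$.

### 1.2 Previous work on early stopping and credible sets

Oracle inequalities for $t_{\rm dp}$ are proved in [3]. Corollary 2.2 of [17] states that the stopped credible ball has coverage tending to one for power-law signals. We will see that this fails in general under the normalisation of Proposition 1.1.

The tendency of the discrepancy principle to oversmooth is classical [7, 11]. The equation behind $t_{\rm em}$ is also old. For $W=I$ and $z=0$ it goes back to Turchin [18], and it is the equivalent degrees of freedom rule discussed in [7]. We are not aware of coverage results for that rule.

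Coverage for deterministic scales is studied in [9]. For the usual data-driven priors, coverage is proved for inflated balls under polished tail conditions [13, 15]. The risk-based method of Szabó, van der Vaart and van Zanten [16] dispenses with such conditions in the direct problem. It inflates the ball by a factor depending on the Sobolev radius, and it gives a lower bound on the coverage. Frequentist balls built from risk estimates [2, 10, 12] are the counterpart of our positive results.

In expectation, the identity in Section 3 is Stein's risk formula for Bayes estimators [14]; see also [19]. Bellec and Zhang [1] compute the variance of its remainder. We need an exponential bound, and obtain it by the Gaussian change of variables familiar from the work of Ramer [20].

### 1.3 Main contributions and paper outline

In Section 2 we compute the limiting coverage of $\mathcal C_{t_{\rm dp}}$ in the sequence model of [17] (Theorem 2.1).

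In Section 3 we drop all structural assumptions. Theorem 3.1 shows that, up to a small margin and simultaneously in time, *the ball $\mathcal B_t$ contains the truth if and only if the average member fits the data better than the truth does*. The bound 1/2 and the factor $\sqrt2$ for $t_{\rm dp}$ follow (Theorem 3.2), and so does exact coverage for $t_{\rm em}$ (Theorem 3.3). Corollary 3.1 gives adaptive balls in the parameter norm. Compared with [16], they need no inflation, have exact coverage, and allow ill-posed operators.

Section 4 states the algorithm. Section 5 treats the test signals of [17] and non-linear forward maps, and Section 6 concludes.

### 1.4 Further notation

The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants. Diagonalising $W$ and applying Theorem A.2 gives, for $h\ge0$,
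$$|\mathbb P(N>\kappa)-\Phi(z)|\le C/\nu,\qquad\mathbb P(|N-\kappa|\le h)\le C(1+h)/\nu .\tag{2}$$

## 2 Theoretical results on coverage

### 2.1 Structural Assumptions

**Assumption 2.1.** Let $H=\ell^2$, $p\ge0$ and $\alpha>0$. We have $(G\theta)_i=i^{-p}\theta_i$ for $i\le D$, $\bar\theta_0=0$ and $\Sigma_0=\operatorname{diag}(i^{-1-2\alpha}\mathbf 1_{i\le D})$.

This covariance is realised with $J=D+1$ members. Put $m=2\alpha+2p+1$ and parametrise time by $t=k^m$. Then $\Gamma_t=\operatorname{diag}(\gamma_i)$, where $\gamma_i=\gamma(i/k)$ and $\gamma(x)=(1+x^m)^{-1}$. We set $\gamma_i=0$ for $i>D$. Throughout Section 2 we follow [17] and take $W=I$ and $D\asymp n^{1/(2p+1)}$.

**Definition 2.1.** The signal has regularity $\beta\in(0,m)$ if $T(x):=\sum_{i>x}(\theta_i^\dagger)^2\sim A_0x^{-2\beta}$ as $x\to\infty$, for some $A_0>0$. It has regularity $\beta=m$ if $0<\sum_ii^{2m}(\theta_i^\dagger)^2<\infty$.

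The squared bias and its weak counterpart are
$$b(k)=\sum_{i\ge1}(1-\gamma_i)^2(\theta_i^\dagger)^2,\qquad b_{\rm w}(k)=\sum_{i\le D}(1-\gamma_i)^2i^{-2p}(\theta_i^\dagger)^2 .$$
For $0<s<2m$, define
$$\mathcal I(s)=\int_0^\infty(1-\gamma(x))^2x^{-1-s}\,dx=\frac1m\,\mathrm{Beta}\Big(\frac sm,\,2-\frac sm\Big),$$
and put $a=(m+1)\mathcal I(m-1)$.

### 2.2 Theoretical Results

We first locate the time at which the ball starts to cover. We then compute the probability that the filter is still running at that time.

**Lemma 2.1.** *Let $1\ll k\ll D$. Then*
$$\sum_i(2\gamma_i-\gamma_i^2)\sim ak,\qquad n\varrho_t^2\sim\frac{m\,\mathcal I(2\alpha)}{2p+1}k^{2p+1},\qquad\sum_i\gamma_i^2i^{2p}\sim\frac{2\alpha}m\,n\varrho_t^2 .$$
*If $\theta^\dagger$ has regularity $\beta$, then $b(k)\sim A_1k^{-2\beta}$ for some $A_1>0$, and*
$$b_{\rm w}(k)\sim A_1\frac{\mathcal I(2\beta+2p)}{\mathcal I(2\beta)}k^{-2\beta-2p}\ \text{ if }\beta<m-p,\qquad b_{\rm w}(k)=k^{-2m+o(1)}\ \text{ otherwise}.$$

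*Proof.* Let $0\le q<m-1$. Since $\gamma(1-\gamma)=(1-\gamma)^2x^{-m}$ and $x\gamma'=-m\gamma(1-\gamma)$,
$$\int_0^\infty\gamma(1-\gamma)x^q\,dx=\mathcal I(m-1-q),\qquad\int_0^\infty\gamma x^q\,dx=\frac m{q+1}\mathcal I(m-1-q).$$
Moreover, $n\varrho_t^2$ is a fixed quantile of $\sum_i\gamma_ii^{2p}\xi_i^2$, whose variance is $O(k^{4p+1})$. The first three claims follow from Riemann sums with $q=0$ and $q=2p$.

Let $\beta<m$. Suppose that $h(0)=0$ and $\int_0^\infty|h'(x)|x^{-2\beta}dx<\infty$. As $T(x)\lesssim x^{-2\beta}$, dominated convergence gives
$$k^{2\beta}\sum_ih(i/k)(\theta_i^\dagger)^2=k^{2\beta}\int_0^\infty h'(x)T(kx)\,dx\to2\beta A_0\int_0^\infty h(x)x^{-1-2\beta}dx .$$
Take $h=(1-\gamma)^2$ and, if $\beta<m-p$, also $h=(1-\gamma)^2x^{-2p}$. The terms with $i>D$ are negligible because $k\ll D$.

If $\beta=m$, dominated convergence gives $k^{2m}b(k)\to\sum_ii^{2m}(\theta_i^\dagger)^2$. Finally, let $\beta\ge m-p$. One non-zero coefficient gives $b_{\rm w}(k)\gtrsim k^{-2m}$. The bound $(1-\gamma_i)^2\le(i/k)^{2m-\epsilon}$ gives $b_{\rm w}(k)\lesssim k^{-2m+\epsilon}$ for all small $\epsilon>0$. ∎

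**Lemma 2.2.** *Let $Z_n=(N-D)/\sqrt{2D}$. For deterministic $1\ll k\ll D$,*
$$R_t-\kappa=nb_{\rm w}(k)-ak+\sqrt{2D}\,(Z_n+z)+o_{\mathbb P}\big(nb_{\rm w}(k)+k\big).\tag{3}$$

*Proof.* We have $R_t=\sum_{i\le D}(1-\gamma_i)^2(\sqrt n\,i^{-p}\theta_i^\dagger+\xi_i)^2$. So $R_t-N$ has mean $nb_{\rm w}(k)-\sum_i(2\gamma_i-\gamma_i^2)$ and variance $O(nb_{\rm w}(k)+k)$. ∎

Define the critical index $k_c=(A_1n/\mathcal I(2\alpha))^{1/(2\beta+2p+1)}$. Put $k_-=\sqrt{k_c}$ and $k_+=D/\log D$, so that $1\ll k_-\ll k_c\ll k_+$.

**Lemma 2.3.** *Let $\theta^\dagger$ have regularity $\beta$. Uniformly in $k\in[k_-,k_+]$,*
$$\frac{\|\bar\theta_t-\theta^\dagger\|^2}{\varrho_t^2}=(1+o_{\mathbb P}(1))\Big\{\frac{2\alpha}m+\frac{2p+1}m\Big(\frac{k_c}k\Big)^{2\beta+2p+1}\Big\}.\tag{4}$$
*With probability tending to one, $\theta^\dagger\notin\mathcal C_t$ for all $k\le k_-$.*

*Proof.* Write $\sqrt n(\bar\theta_t-\theta^\dagger)=e_t-d_t$, where $e_t=(\gamma_ii^p\xi_i)_i$ and $d_t=\sqrt n((1-\gamma_i)\theta_i^\dagger)_i$. By Lemma 2.1, (4) holds with the squared error replaced by its expectation. Since $\gamma_i^2i^{2p}\le k^{2p}$,
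$$\operatorname{Var}\|e_t-d_t\|^2\le4k^{2p}\,\mathbb E\|e_t-d_t\|^2\lesssim k^{-1}\big(\mathbb E\|e_t-d_t\|^2\big)^2 .$$
Fix $\epsilon>0$ and take the grid $t_j=k_-^m(1+\epsilon)^j$. Along it the values $1/k$ sum to $O(1/k_-)$. Chebyshev's inequality and a union bound therefore give (4) on the grid.

For $t\in[t_j,t_{j+1}]$ we have $0\le\gamma_i(t)-\gamma_i(t_j)\le\epsilon\gamma_i(t_j)(1-\gamma_i(t_j))$. Hence
$$\sqrt n\|\bar\theta_t-\bar\theta_{t_j}\|\le\epsilon(\|e_{t_j}\|+\|d_{t_j}\|)\le\epsilon(\|e_{t_j}-d_{t_j}\|+2\|d_{t_j}\|).$$
As $\|d_t\|^2\le\mathbb E\|e_t-d_t\|^2$, letting $\epsilon\to0$ proves (4).

For the last claim, note that $\|d_t\|$ decreases in $t$, while $\|e_t\|$ and $\varrho_t$ increase. At $k=k_-$ we have $\|e_t\|^2+n\varrho_t^2=O_{\mathbb P}(k_-^{2p+1})$ and $\|d_t\|^2\gg k_-^{2p+1}$. ∎

**Theorem 2.1.** *Let $\theta^\dagger$ have regularity $\beta\in(0,m]$, and put $\beta_1=m\frac{4p+2}{4p+1}-p-\frac12$. The following holds for every credibility level.*

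1. *If $\beta<p+\frac12$, then in probability*
$$\frac{\|\bar\theta_{t_{\rm dp}}-\theta^\dagger\|^2}{\varrho_{t_{\rm dp}}^2}\to\Lambda:=\frac{2\alpha}m+\frac{(2p+1)(m+1)}m\cdot\frac{\mathcal I(2\beta)\,\mathcal I(2\alpha+2p)}{\mathcal I(2\beta+2p)\,\mathcal I(2\alpha)} .$$
*So the coverage tends to $0$ if $\Lambda>1$ and to $1$ if $\Lambda<1$. For $\beta\le\alpha$ we have $\Lambda\ge2p+2$, with equality at $\beta=\alpha$.*
2. *If $p+\frac12<\beta<\beta_1$, then $\mathbb P(\theta^\dagger\in\mathcal C_{t_{\rm dp}})\to\Phi(z)$.*
3. *If $\beta>\beta_1$, then $\mathbb P(\theta^\dagger\in\mathcal C_{t_{\rm dp}})\to1$.*

*Proof.* Write $t_{\rm dp}=\hat k^m$. The residual is continuous and non-increasing, so $\{\hat k>k\}=\{R_{k^m}>\kappa\}$.

Since $\min(\beta+p,m)>p$, Lemma 2.1 gives $nb_{\rm w}(k_+)\ll k_+$. Thus (3) shows that $\mathbb P(\hat k\le k_+)\to1$. The expression in braces in (4) decreases in $k$ and equals one at $k_c$. Therefore, for each $\epsilon\in(0,1)$,
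$$\mathbb P(\hat k>(1+\epsilon)k_c)-o(1)\le\mathbb P(\theta^\dagger\in\mathcal C_{t_{\rm dp}})\le\mathbb P(\hat k>(1-\epsilon)k_c)+o(1).\tag{5}$$

We evaluate (3) at $k=uk_c$ for fixed $u>0$. Note that $p+\frac12<m-p<\beta_1$. If $\beta<m-p$, put $a'=\mathcal I(2\alpha)\mathcal I(2\beta+2p)/\mathcal I(2\beta)$. Then
$$R_t-\kappa=k_c\big(a'u^{-2\beta-2p}-au+o_{\mathbb P}(1)\big)+\sqrt{2D}\,(Z_n+z).\tag{6}$$

For $\beta<p+\frac12$ we have $k_c\gg\sqrt D$, so (6) gives $(k_c/\hat k)^{2\beta+2p+1}\to a/a'$ in probability. Inserting this in (4) yields $\Lambda$. By Hölder's inequality $\mathcal I$ is log-convex, so $\mathcal I(s)/\mathcal I(s+2p)$ is non-increasing. For $\beta\le\alpha$ this gives $\Lambda\ge(2\alpha+(2p+1)(m+1))/m=2p+2$.

For $\beta>p+\frac12$ we have $k_c\ll\sqrt D$. If $\beta<m-p$, then $nb_{\rm w}(uk_c)=O(k_c)$. Otherwise
$$nb_{\rm w}(uk_c)=n^{1-2m/(2\beta+2p+1)+o(1)} .$$
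Now $\sqrt D\asymp n^{1/(4p+2)}$, and the two exponents agree at $\beta=\beta_1$. Thus $nb_{\rm w}(uk_c)\ll\sqrt D$ in case 2, and $nb_{\rm w}(uk_c)\gg\sqrt D$ in case 3. By (3), $\mathbb P(\hat k>uk_c)$ tends to $\Phi(z)$ and to $1$ respectively. We conclude with (5). ∎

**Remark 2.1.** Case 3 is empty if $4\alpha>(2p+1)(4p-1)$. If also $\alpha\ge p+\frac12$ and $z=0$, the coverage tends to $0$ for all $\beta<p+\frac12$ and to $1/2$ for all $\beta>p+\frac12$. At $\beta=p+\frac12$, if $k_c/\sqrt{2D}\to d$, then (5) and (6) give the limit $\Phi(z+(a'-a)d)$.

## 3 Ensemble Kalman–Bucy inversion

We now allow arbitrary $G$, $W$ and initial ensemble. Up to Theorem 3.3, constants $C$ depend only on $c$ and $z$.

We state the first lemma for a general prior, since Section 5 also uses it. Let $y=\mu^\dagger+\xi$ with $\mu^\dagger\in\mathbb R^D$ fixed, and let $\Pi$ be a probability measure on $\mathbb R^D$. Write $\mathbb E_y$ for expectation under the posterior, which is proportional to $e^{-|y-\mu|^2/2}\Pi(d\mu)$. Its mean $\bar\mu(y)$ is smooth in $y$, and the Jacobian of $\bar\mu$ is the posterior covariance $\Gamma(y)$. Put
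$$A=W^{1/2},\quad g=A(\bar\mu-\mu^\dagger),\quad L=|g|^2,\quad S=\operatorname{tr}(W\Gamma),\quad R=\|y-\bar\mu\|_W^2 .$$
Expanding $R=|A\xi-g|^2$ gives
$$L-2S-(R-N)=2\Delta,\qquad\Delta:=\langle A\xi,g\rangle-S.\tag{7}$$
The largest width of the posterior in a single direction is measured by
$$\omega(y)=\min\big\{w\ge1:\ \mathbb E_y\cosh\langle v,A(\mu-\bar\mu)\rangle\le2\ \text{ for all }|v|\le1/w\big\}.$$

**Lemma 3.1.** *Let $Q=\max(L+S,\omega^2)$ and $\lambda(Q)=3\log(2+\log Q)$. For $x\ge1$, with probability at least $1-4e^{-x}$,*
$$|\Delta|\le36\,\omega\sqrt Q\,(x+\lambda(Q)).$$

*Proof.* Fix $w\ge1$ and $q\ge w^2$, and let $E=\{y:\omega\le w,\ L+S\le q\}$. Put $s=\pm(9w\sqrt q)^{-1}$ and $F(y)=y-sAg(y)$.

*Step 1: moment bounds.* Let $y\in E$, $X=A(\mu-\bar\mu(y))$ and $\psi(v)=\log\mathbb E_ye^{\langle v,X\rangle}$. The function $\psi$ is convex and non-negative, with $\psi(0)=0$. For $|u|\le1$ and real $h$ we have $e^{uh}-1-uh\le2u^2(\cosh h-1)$. Hence $\psi(v)\le2w^2|v|^2$ for $|v|\le1/w$. By convexity,
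$$0\le\langle v,\nabla\psi(v)\rangle\le\psi(2v)\le8w^2|v|^2\qquad\text{for }|v|\le1/(2w).\tag{8}$$
Also $\cosh h\ge1+h^2/2$ gives $A\Gamma A\preceq2w^2I$.

*Step 2: $F$ is injective on $E$.* Suppose $F(y)=F(y')$ with $y,y'\in E$. Then $y'=y+Av$, where $v=s(g(y')-g(y))$ and $|v|\le2/(9w)$. The posterior at $y'$ is the posterior at $y$ tilted by $e^{\langle v,X\rangle}$. Therefore $g(y')-g(y)=\nabla\psi(v)$. By (8),
$$|v|^2=s\langle v,\nabla\psi(v)\rangle\le8w^2|s||v|^2\le\tfrac89|v|^2 ,$$
so $v=0$.

*Step 3: change of variables.* The Jacobian determinant of $F$ is $\det(I-sA\Gamma A)$, and $\|sA\Gamma A\|\le2/9$ on $E$. Since $\log(1-h)\ge-h-h^2$ for $|h|\le1/2$, this determinant is at least $\exp(-sS-2s^2w^2S)$. Apply Theorem A.1 to the density of $\mathcal N(\mu^\dagger,I)$. This gives
$$1\ge\mathbb E\Big[\mathbf 1_E\,e^{s\langle A\xi,g\rangle-s^2|Ag|^2/2}\det(I-sA\Gamma A)\Big]\ge e^{-2/81}\,\mathbb E\big[\mathbf 1_Ee^{s\Delta}\big],$$
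because $s^2(L/2+2w^2S)\le2/81$ on $E$. Using both signs of $s$,
$$\mathbb P\big(E,\ |\Delta|>9w\sqrt q\,x\big)\le2e^{2/81}e^{-x}.$$

*Step 4: peeling.* Apply this with $w=2^i$ and $q=4^j$ for integers $0\le i\le j$, and with $x+3\log(j+1)$ in place of $x$. The failure probabilities sum to at most $2e^{2/81}(\pi^2/6)e^{-x}\le4e^{-x}$. For given $y$, take the smallest $i,j\ge0$ with $\omega\le2^i$ and $Q\le4^j$. Then $i\le j$, $2^i\le2\omega$, $2^j\le2\sqrt Q$ and $j+1\le2+\log Q$. ∎

For the EnKBF we take $y=Y/\delta$ and $\mu=G\theta/\delta$. The posterior of $\mu$ is Gaussian with covariance $\Gamma_t\preceq I$. Since $e^{1/2}<2$, we have $\omega=1$.

**Lemma 3.2.** *There is an event $\Omega$ of probability at least $1-C/D$ on which, for all $t\ge0$ with $R_t\le16D$,*
$$|L_t-2S_t-(R_t-N)|\le C\sqrt{1+L_t+S_t}\,\log D.\tag{9}$$

*Proof.* By Chebyshev's inequality we may assume $|\xi|^2\le4D$. Proposition 1.1 gives $g_t=A\Gamma_t\xi-f_t$, with the deterministic vector $f_t=\sqrt nA(I-\Gamma_t)G(\theta^\dagger-\bar\theta_0)$. If $R_t\le16D$, then $|g_t|\le6\sqrt D$. So $t$ belongs to the deterministic set $\mathcal T=\{t:|f_t|\le8\sqrt D\}$.

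We construct a net for $\mathcal T$ whose size depends only on $D$. Each coordinate of $f_t$ is a ratio of polynomials of degree at most $D$, with no pole in $[0,\infty)$. Hence $[0,\infty)$ splits into at most $2D^2$ intervals on which every coordinate is monotone.

On one such interval, choose signs $\varepsilon_i$ that make each $\varepsilon_if_{t,i}$ non-decreasing. On $\mathcal T$, the function $\operatorname{tr}\Gamma_t+\sum_i\varepsilon_if_{t,i}$ takes values in $[-8D,9D]$. Cut this range into at most $18D^2$ pieces of length at most $1/D$, and pick one time from each non-empty preimage. In total we pick at most $36D^4$ times. As $\Gamma_t$ increases in the Loewner order, every $t\in\mathcal T$ has a picked time $t'$ with
$$\operatorname{tr}|\Gamma_t-\Gamma_{t'}|+|f_t-f_{t'}|\le1/D .$$

It follows that $|g_t-g_{t'}|\le2/\sqrt D$, $|S_t-S_{t'}|\le1$ and $|\Delta_t-\Delta_{t'}|\le5$. If $R_t\le16D$, then also $|L_t-L_{t'}|\le28$ and $Q_{t'}\le CD$. Apply Lemma 3.1 with $x=5\log D$ at every picked time, and use (7). ∎

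**Theorem 3.1.** *Let $\eta_t=C(\sqrt{S_t}\log D+\log^2D)$ with $C$ large enough. On $\Omega$, for all $t$ with $R_t\le16D$,*
$$R_t+S_t<N-\eta_t\ \Longrightarrow\ \theta^\dagger\in\mathcal B_t,\qquad R_t+S_t>N+\eta_t\ \Longrightarrow\ \theta^\dagger\notin\mathcal B_t .$$

*Proof.* Under the posterior, $n\|G(\theta-\bar\theta_t)\|_W^2$ has mean $S_t$ and variance $2\operatorname{tr}[(A\Gamma_tA)^2]\le2S_t$. Thus $|r_t^2-S_t|\le C\sqrt{S_t}$. Put $u_t=L_t-r_t^2$ and $\zeta_t=R_t+S_t-N$. By (9) and Young's inequality,
$$|u_t-\zeta_t|\le C\sqrt{1+S_t+|u_t|}\,\log D\le\tfrac12|u_t|+\eta_t.\tag{10}$$
If $|\zeta_t|>\eta_t$, this forces $u_t$ to be non-zero and of the same sign as $\zeta_t$. ∎

In the next two proofs we may assume $\kappa\le16D$. Indeed $\nu\le\sqrt{2D}$, so the stated probability bounds are trivial for bounded $D$. The condition $L_0>0$ below only excludes a truth that cannot be told apart from the initial mean.

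**Theorem 3.2.** *For every $G$, $W$, initial ensemble and $\theta^\dagger$ with $L_0>0$,*
$$\mathbb P(\theta^\dagger\in\mathcal B_{t_{\rm dp}})\le\Phi(z)+C\log^2D/\nu .$$
*Consider a sequence of problems with $D\to\infty$ and $\mathbb P(t_{\rm dp}<\infty)\to1$. If $S_{t_{\rm dp}}/(\nu+\log^2D)\to\infty$ in probability, then*
$$\sqrt{L_{t_{\rm dp}}}\big/r_{t_{\rm dp}}\to\sqrt2\quad\text{in probability}.$$

*Proof.* If $t_{\rm dp}=0$, the radius is zero and the ball does not cover. If $t=t_{\rm dp}\in(0,\infty)$, then $R_t=\kappa$. By Theorem 3.1, coverage on $\Omega$ then requires
$$N\ge\kappa+S_t-\eta_t\ge\kappa-C\log^2D .$$
The first claim follows from (2).

For the second, $\kappa-N=O_{\mathbb P}(\nu)$. So (9) gives $|L_t-2S_t|=o_{\mathbb P}(L_t+S_t)$ at $t=t_{\rm dp}$. Moreover $r_t^2/S_t\to1$. ∎

The spread appears twice in (9), and the residual of the members contains it once. Stopping on the members therefore balances spread and error.

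**Theorem 3.3.** *Let $\bar S\ge1$ and put*
$$E=\{t_{\rm em}<\infty,\ S_{t_{\rm em}}\le\bar S\},\qquad\epsilon=C\big(\sqrt{\bar S}\log D+\log^2D\big)/\nu .$$
*For every $G$, $W$, initial ensemble and $\theta^\dagger$ with $L_0>0$,*
$$\mathbb P(E,\ \theta^\dagger\notin\mathcal B_{t_{\rm em}})\le1-\Phi(z)+\epsilon,\qquad|\mathbb P(\theta^\dagger\in\mathcal B_{t_{\rm em}})-\Phi(z)|\le\epsilon+\mathbb P(E^c).$$

*Proof.* Let $\bar\eta$ be $\eta_t$ with $\bar S$ in place of $S_t$, and work on $\Omega\cap E$ at $t=t_{\rm em}$. If $N>\kappa+\bar\eta$, then $R_t+S_t\le\kappa<N-\eta_t$, so the ball covers. If $N<\kappa-\bar\eta$, then either $t=0$ or $R_t+S_t=\kappa>N+\eta_t$. In both cases the ball does not cover.

Hence, on $E$, coverage agrees with $\{N>\kappa\}$ outside $\Omega^c\cup\{|N-\kappa|\le\bar\eta\}$. Now apply (2). ∎

**Remark 3.1.** The coverage is set by the threshold and not by the credibility level. For 95% coverage one takes $z\approx1.645$, so the threshold lies *below* the expected noise level. The first bound does not assume that the filter stops. An ensemble that is too small may fail to reach the threshold, but the probability of stopping within the horizon $\bar S$ with a wrong ball remains controlled.

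A suitable weight transfers Theorem 3.3 to the parameter norm. Write $\mathcal S^\beta(M)=\{\theta:\sum_ii^{2\beta}\theta_i^2\le M^2\}$.

**Corollary 3.1.** *Let Assumption 2.1 hold, and let $0<\beta_0\le\beta\le m$ and $M>0$. Take $W=\operatorname{diag}((i/D)^{2p})$ and any $D\gg n^{1/(2\beta_0+2p+1/2)}$. Then*
$$\sup_{\theta^\dagger\in\mathcal S^{\beta_0}(M)\setminus\{0\}}\big|\mathbb P(\theta^\dagger\in\mathcal C_{t_{\rm em}})-\Phi(z)\big|\to0 .$$
*Uniformly over $\mathcal S^\beta(M)$, the filter stops with probability tending to one, and $\varrho_{t_{\rm em}}^2=O_{\mathbb P}(\varepsilon_n^2)$, where*
$$\varepsilon_n^2=n^{-2\beta/(2\beta+2p+1)}+D^{2p+1/2}/n .$$

*Proof.* Here $\nu\asymp\sqrt D$ and $\varrho_t^2=D^{2p}r_t^2/n$. For $1\le K\le\log D$, define $t=k^m$ by $k^{2p+1}=Kn\varepsilon_n^2$. The choice of $D$ gives $n\varepsilon_n^2\le D^{2p+1-\epsilon_0}$ for some $\epsilon_0>0$ and all large $n$. So $1\ll k\ll D$. As in Lemma 2.1,
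$$U:=\sum_i(i/D)^{2p}\gamma_i(1-\gamma_i)\asymp S_t\asymp k^{2p+1}D^{-2p}.$$
Let $V=nD^{-2p}\sum_{i\le D}(1-\gamma_i)^2(\theta_i^\dagger)^2$. Direct computation gives
$$\mathbb E(R_t+S_t)-\kappa=V-U+z\nu,\qquad\operatorname{Var}R_t\le\nu^2+4V .$$
We have $\nu\lesssim U/K$. Since $1-\gamma(x)\le x^\beta$ and $k^{2\beta+2p+1}\ge Kn$, also $V\lesssim U/K$. For $K$ above a constant, Chebyshev's inequality therefore yields $\mathbb P(t_{\rm em}>t)\lesssim K^{-2}$. Both spread and radius increase in time, and $\varrho_t^2\lesssim K\varepsilon_n^2$. This proves the claim on the radius.

Now take $\beta=\beta_0$ and $K=\log D$. With probability tending to one, $S_{t_{\rm em}}\le\bar S:=CD^{1-\epsilon_0}\log D$, and the corresponding $\bar\eta$ is $o(\nu)$. The ball $\mathcal C_t$ covers exactly when $u_t+\tau\le0$, where
$$\tau=nD^{-2p}\sum_{i>D}(\theta_i^\dagger)^2\le M^2nD^{-2p-2\beta_0}=o(\nu).$$
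Work on $\Omega$ at $t=t_{\rm em}$. If $N>\kappa+\bar\eta+2\tau$, then (10) gives $u_t\le\frac23(\zeta_t+\bar\eta)\le-\tau$, so the ball covers. If $N<\kappa-\bar\eta$, then either $\mathcal C_t=\{0\}$ or $u_t>0$, so it does not. We conclude with (2). ∎

**Remark 3.2.** The procedure uses neither $\beta$ nor $M$. Suppose that $D$ exceeds its lower bound by a factor that diverges slowly. Then the radius has the minimax rate for all $\beta\le m$ with $\beta_0\le\beta<\beta_0\frac{4p+2}{4p+1}$. Up to a power of that factor, the second term of $\varepsilon_n^2$ is the squared minimax testing rate over $\mathcal S^{\beta_0}(M)$ [8]. This rate is the known obstruction to smaller honest balls [12].

## 4 Algorithmic details

Compared with [17], only the stopping test changes. It needs no additional forward evaluations, since $G\vartheta_t^{(j)}$ is a linear combination of the vectors $G\Theta_t^{(i)}$.

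**Algorithm 1** (EnKBF stopped on its members). *Input:* an initial ensemble, $Y$, $G$, $\delta$, $W$, $z$ and a horizon $\bar S\ll\nu^2/\log^2D$.

1. Set $\kappa=\operatorname{tr}W-z(2\operatorname{tr}W^2)^{1/2}$.
2. Evolve (1) and form $\vartheta_t^{(j)}=\bar\theta_t+\delta\sqrt t\,(\Theta_t^{(j)}-\bar\theta_t)$.
3. Return these members at the first time that $\frac nJ\sum_j\|Y-G\vartheta_t^{(j)}\|_W^2\le\kappa$.
4. If this does not happen while $S_t\le\bar S$, make no confidence statement.

Our results concern the exact flow, whose mean and covariance are given in closed form in Proposition 1.1.

## 5 Examples

### 5.1 Linear Examples

The experiments in [17] use $p=1/2$, $\alpha=1$ and $z=0$. Then $m=4$ and $\beta_1=13/3$. We evaluate Theorem 2.1 for their two signals, with $D\asymp\sqrt n$.

For $\theta_i^\dagger=5\sin(i/2)/i$ we have $T(x)\sim25/(2x)$, so $\beta=1/2$. The reflection formula gives $\mathcal I(1)\mathcal I(3)/\mathcal I(2)^2=3/2$, and hence $\Lambda=17/4$. The error is asymptotically $\sqrt{17}/2\approx2.06$ times the credible radius, and the coverage tends to $0$.

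For $\theta_i^\dagger=5e^{-i}$ we have $\beta=4<\beta_1$, so the coverage tends to $1/2$.

With the member rule of Corollary 3.1, any $\beta_0<1/2$ and $z=\Phi^{-1}(0.95)$, the coverage tends to $0.95$ for both signals.

### 5.2 Non-Linear Problems

Let $Y=\mathcal G(\theta^\dagger)+\delta\xi$ with $\mathcal G$ measurable. Take $K$ priors, for instance Gaussian priors on a grid of scales, and select one of them using the data. Let $L,S,R,\omega$ be the quantities of Section 3 for the selected exact posterior of $\mu=\mathcal G(\theta)/\delta$.

**Theorem 5.1.** *Let $\chi\in\{0,1\}$. Suppose that along a sequence of problems, in probability,*
$$\frac{R+\chi S-\kappa}S\to0,\qquad\frac\nu S\to0,\qquad\frac{\omega\,\{\log(2K)+\lambda(\max(S,1))\}}{\sqrt S}\to0 .$$
*Then $L/S\to2-\chi$ in probability.*

*Proof.* Apply Lemma 3.1 to each prior with $x=x_0+\log K$, where $x_0\ge1$. All $K$ bounds hold with probability at least $1-4e^{-x_0}$. With probability tending to one $S\ge\omega^2\ge1$, so that $Q=L+S$. The function $(x+\lambda(Q))/\sqrt Q$ decreases on $[1,\infty)$. Hence (7) gives
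$$|L-2S-(R-N)|\le\frac{72\,\omega\,(x+\lambda(S))}{\sqrt S}\,(L+S).$$
The fraction tends to zero, and $R-N=-\chi S+o_{\mathbb P}(S)$. Finally let $x_0\to\infty$. ∎

The first condition says that the discrepancy principle is met, up to a small overshoot, by the mean ($\chi=0$) or by the members ($\chi=1$). All three conditions involve only the observed posterior.

**Remark 5.1.** The width $\omega$ can be bounded in two common situations.

1. If the prior law of $\mu$ is log-concave, Theorem A.3 gives $\Gamma(y)\preceq I$ for all $y$. Then $\psi(v)\le|v|^2/2$ and $\omega=1$. This includes Laplace and total variation priors in linear problems.
2. Suppose that the posterior of $\mu$ has density at most $e^h$ with respect to some $\mathcal N(\mu_0,\Gamma')$ with $\Gamma'\preceq I$. Put $q=\sqrt{1+h}$. For $|v|\le1$ we have $\mathbb E_ye^{q\langle v,\mu-\mu_0\rangle}\le e^{3q^2/2}$. Jensen's inequality gives $|\langle v,\bar\mu-\mu_0\rangle|\le3q/2$, and then $\mathbb E_ye^{u\langle v,\mu-\bar\mu\rangle}\le e^{3uq}$ for $0\le u\le q$. Thus $\omega\le5\sqrt{1+h}$. So $h$ may be almost as large as $S$, and the posterior need not be close to a Gaussian in total variation.

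## 6 Conclusion

The discrepancy principle applied to the ensemble mean does not balance spread and error. In the norm of the residual, with the standard threshold, its credible ball covers with asymptotic probability at most one half. When the spread dominates the fluctuations of the residual, the radius is too small by the factor $\sqrt2$. Theorem 2.1 gives the corresponding phase diagram in the parameter norm. Applying the same principle to the members removes the deficit, and the threshold then prescribes the coverage.

We have assumed Gaussian noise of known level. Theorem 5.1 concerns exact posteriors and does not cover their EnKBF approximation for non-linear maps. We have also not verified its conditions for the Schrödinger example of [17]. Both questions remain open.

## References

1. P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.
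2. R. Beran and L. Dümbgen. Modulation of estimators and confidence sets. *Ann. Statist.* 26, 1998.
3. G. Blanchard, M. Hoffmann and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 6, 2018.
4. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
5. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.
6. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
7. P. Hall and D. M. Titterington. Common structure of techniques for choosing smoothing parameters in regression problems. *J. R. Stat. Soc. B* 49, 1987.
8. Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* 40, 2012.
9. B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2011.
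10. K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1989.
11. M. A. Lukas. On the discrepancy principle and generalised maximum likelihood for regularisation. *Bull. Aust. Math. Soc.* 52, 1995.
12. J. Robins and A. W. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 2006.
13. S. Sniekers and A. W. van der Vaart. Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* 9, 2015.
14. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
15. B. Szabó, A. W. van der Vaart and J. H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 2015.
16. B. Szabó, A. W. van der Vaart and J. H. van Zanten. Honest Bayesian confidence sets for the $L^2$-norm. *J. Statist. Plann. Inference* 166, 2015.
17. M. Tienstra and S. Reich. Early stopping for ensemble Kalman–Bucy inversion. arXiv:2403.18353.
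18. V. F. Turchin. Solution of the Fredholm equation of the first kind in a statistical ensemble of smooth functions. *USSR Comput. Math. Math. Phys.* 7, 1967.
19. S. Watanabe. Equations of states in singular statistical estimation. *Neural Networks* 23, 2010.
20. R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.

## A Appendix

The proofs use the following three published results.

**Theorem A.1** (Area formula [5]). *Let $F:\mathbb R^D\to\mathbb R^D$ be continuously differentiable, and injective on a Borel set $E$. For measurable $\varphi\ge0$,*
$$\int_E\varphi(F(y))\,|\det\nabla F(y)|\,dy=\int_{F(E)}\varphi(x)\,dx .$$

**Theorem A.2** (Berry–Esseen [6]). *Let $X_1,\dots,X_D$ be independent and centred, with $\sum_i\mathbb EX_i^2=\nu^2>0$. Then*
$$\sup_u\Big|\mathbb P\Big(\sum_iX_i\le u\nu\Big)-\Phi(u)\Big|\le6\nu^{-3}\sum_i\mathbb E|X_i|^3 .$$

**Theorem A.3** (Brascamp–Lieb [4]). *Suppose that a probability measure on an affine subspace of $\mathbb R^D$ has a density equal to $e^{-|x|^2/2}$ times a log-concave function. Then its covariance matrix is at most $I$.*
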